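\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A}

\newcommand{\PA}{\mathit{PA}}
\newcommand{\AN}{\mathit{AN}}
\newcommand{\SC}{\mathit{SC}}
\newcommand{\IM}{\mathit{IM}_\sigma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sagg}{$\sigma$-AGG}
\newcommand{\und}{\mathrel{\text{---}}}

\title{Learning Relational Causal Models with Cycles:\\ An Elementary Proof through Block Reordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback between connected units gives rise to relational causal models with cycles. The relational causal discovery algorithm RCD was designed for acyclic models, but by a theorem of Ahsan, Arbour and Zheleva it remains sound and complete under $\sigma$-separation whenever the model has a relational acyclification. Their proof is a reduction to the completeness theory of RCD and to earlier theorems on cyclic graphs. In this work, we prove the theorem directly. The proof rests on one operation, the reordering of a clique whose nodes have the same outside parents. We show that RCD orients no edge inside the cliques that come from cycles, and that every edge it leaves unoriented can be reversed by reorderings. The argument needs no chordal graphs, no case analysis of cardinalities, and no earlier correctness theorem for a discovery algorithm.
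\end{abstract}

\section{Introduction}

Relational causal models describe systems in which the attributes of one entity affect those of related entities. When influence runs both ways, the model has cycles, and its independences are read off with $\sigma$-separation. It is useful to know whether algorithms built for acyclic models can still be trusted on such systems.

\citet{ahsan23} address this question for the RCD algorithm of \citet{maier13}. Their main theorem states that RCD is sound, arrowhead complete, tail complete and Markov complete for cyclic models that have a relational acyclification. Its proof is brief because it imports four results: that acyclification preserves separation, that ancestral relations can be recovered from the family of all acyclifications, that RCD is sound and complete on acyclic models, and that its output determines the Markov equivalence class of such a model. The third is the heaviest. It extends the argument of \citet{meek95}, which treats the orientation rules one at a time and then passes through chordal graphs, with a further case analysis of the cardinalities and overlaps of relational paths.

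In this work, we give a proof that imports none of the four. Call a clique of a DAG a \emph{block} if its nodes have the same parents outside it. A block can be reordered freely without changing any separation statement. This fact yields every part of the theorem:
\begin{itemize}[nosep]
\item Cycles become blocks in the acyclification, so RCD cannot orient their edges (soundness).
\item One induction along a topological order moves any unoriented edge into a block, where it can be reversed (arrowhead and tail completeness).
\item Acyclifications with the same output differ by reorderings of two-node blocks (Markov completeness).
\end{itemize}
The completeness arguments involve no relational notions. The relational rules of RCD only add arrows, so it is enough to check that those arrows are correct.

\section{Related Work}

\citet{forre17} introduce $\sigma$-separation and acyclification, building on the collapsed graphs of \citet{spirtes95}. Lemma~\ref{lem:acy} is their result, and the device of cutting a walk into segments within strongly connected components is also theirs. \citet{mooij20} use acyclifications to extend the guarantees of FCI and PC to cyclic graphs. We borrow their idea of checking an orientation against several equivalent DAGs. Later work on cyclic discovery, such as \citet{li26}, builds on their theorem.

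\citet{verma90} characterize Markov equivalence of DAGs (Lemma~\ref{lem:vp}), and \citet{meek95} proves that the orientation rules of PC are complete (Lemma~\ref{lem:complete}). \citet{chickering95} studies covered edges, which are the blocks with two nodes. Our proof of Lemma~\ref{lem:vp} uses his choice of a covered edge, and the case split in Lemma~\ref{lem:complete} is that of his algorithm for labeling compelled edges. What we add there is an induction hypothesis that accounts for the orientation rules and constructs the reversals at the same time.

\citet{maier13b} define abstract ground graphs, \citet{lee15} examine their limits as a representation of relational independence, and \citet{ahsan22} extend them to cyclic models. The theorem proved here is due to \citet{ahsan23}. We know of no earlier proof other than theirs.

\section{Preliminaries}

We fix notation and recall the algorithm in enough detail to check the proofs.

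\subsection{Cyclic Graphical Causal Models}

A directed cyclic graph (DCG) is a directed graph in which cycles are permitted. We write $\PA(v)$, $\AN(v)$ and $\SC(v)$ for the parents, the ancestors (including $v$) and the strongly connected component of $v$. ``Component'' always means strongly connected component. A path $u,v,w$ is an \emph{unshielded triple} if $u,w$ are nonadjacent, and a \emph{v-structure} if moreover $u\to v\leftarrow w$.

A walk is \emph{open} given $Z$ if its ends are outside $Z$, its colliders are in $\AN(Z)$, and each non-collider in $Z$ points along the walk only to nodes of its own component. Two sets are \emph{$\sigma$-separated} by $Z$ if no open walk joins them. In a DAG this is $d$-separation. The set of all $\sigma$-separation statements of $G$ is $\IM(G)$, and graphs with the same $\IM$ are ($\sigma$-Markov) \emph{equivalent}.

\begin{definition}[Acyclification; \citealp{forre17}]\label{def:acy}
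A DAG $D$ on the nodes of $G$ is an \emph{acyclification} of $G$ if every component of $G$ is a clique in $D$ and, for $u\notin \SC_G(v)$, the edge $u\to v$ is in $D$ exactly when $u$ has a $G$-child in $\SC_G(v)$.
\end{definition}

The directed partial ancestral graphs (DPAGs) returned by RCD have \emph{arrows} $u\to v$ and \emph{unoriented} edges $u\und v$, the latter with a circle mark at both ends. Such a graph $\cP$ \emph{contains} $G$ if
\begin{enumerate}[(a),nosep]
\item two nodes are adjacent in $\cP$ exactly when no set of other nodes separates them in $G$, and
\item every arrow $u\to v$ of $\cP$ satisfies $u\in \AN_G(v)$ and $v\notin \AN_G(u)$.\footnote{Two of these definitions have other standard forms. An open walk between two nodes exists iff an open path does \citep{bongers21}. Two nodes cannot be separated iff an inducing path joins them \citep[Proposition~1]{mooij20}. These facts only translate between conventions, and the proofs below use neither.}
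\end{enumerate}

\subsection{Relational Causal Models (RCMs)}

Fix a finite relational schema. A \emph{relational path} is an alternating sequence of entity and relationship classes in which consecutive items are incident. The only further restriction concerns triples of consecutive items that return to their first item: $[E,R,E]$ is forbidden, and $[R,E,R]$ requires cardinality \textsc{many}. We write $\bar T$ for the reverse of a path $T$, and $L\cdot S$ for the result of gluing the last item of $L$ to the identical first item of $S$.

A model $\cM$ with hop threshold $h$ is a set of dependencies $Q.X\to[I].Y$, where $Q$ is a path of at most $h$ hops from the class $I$ of attribute $Y$ to the class of attribute $X$. Its \emph{class graph} has an edge $X\to Y$ for each such dependency. The model is \emph{acyclic} if its class graph is.

The \sagg{} of $\cM$ \citep{maier13b,ahsan22} has a node $P.X$ for each path $P$ and each attribute $X$ of the last item of $P$. A dependency $Q.X\to[I].Y$ \emph{supports} the edges
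\begin{equation}\label{eq:extend}
(L\cdot S).X\;\to\;(L\cdot T).Y \qquad\text{whenever } Q=\bar T\cdot S \text{ and both } L\cdot S,\ L\cdot T \text{ are relational paths.}
\end{equation}
This is the usual \emph{extend} operation. The \emph{reverse} dependency, from $Y$ to $X$ along $\bar Q$, supports the same edges reversed. There are also intersection nodes $P.X\cap P'.X$, determined by the schema, which have attribute $X$ and inherit the edges~\eqref{eq:extend} of $P.X$ and $P'.X$. Thus every edge projects to an edge of the class graph.

RCD queries all perspectives (first items of paths), so we treat the \sagg{}s of all perspectives as a single graph, their disjoint union, as \citet{lee15} do. We write $G_\infty$ for this graph and $G_H$ for the finite subgraph induced by the nodes whose paths have at most $H$ hops.

\subsection{Relational Causal Discovery (RCD)}

RCD \citep{maier13} has two phases. We impose no limit on the size of conditioning sets.

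\paragraph{Phase I.} The candidates are all dependencies of at most $h$ hops between distinct attributes. Two nodes are neighbors while a remaining candidate supports an edge between them. A candidate $Q.X\to[I].Y$ is deleted, together with its reverse, if some set of other neighbors of $[I].Y$ separates $Q.X$ from $[I].Y$.

\paragraph{Phase II.} The surviving edges start unoriented. For each unshielded triple $u,v,w$, RCD takes a set $Z$ that separates $u$ from $w$, searching the neighbors of either end if none is on record. It applies:
\begin{description}[nosep]
\item[CD.] If $v\notin Z$, orient $u\to v\leftarrow w$.
\item[RBO.] For certain triples in which $u$ and $w$ have the same attribute: if $v\in Z$, orient $u\leftarrow v\to w$. (The collider case of RBO is an instance of CD.)
\end{description}
It then orients an unoriented edge $u\und v$ as $u\to v$ in each of the following situations, until none remains:
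\begin{description}[nosep]
\item[KNC.] $a\to u$ for some $a$ not adjacent to $v$.
\item[CA.] $u\to a\to v$ for some $a$.
\item[MR3.] $u\und a\to v$ and $u\und b\to v$ for some distinct nonadjacent $a,b$.
\end{description}
Each new arrow is \emph{propagated} to all edges, in all perspectives, that the same dependency supports.

\section{Relational Causal Discovery with Cycles}

Let $\cM$ be a possibly cyclic model with hop threshold $h$, and let $G=G_H$. The hypotheses of \citet{ahsan23} are the following.

\begin{assumption}\label{a:faith}
$\cM$ is $\sigma$-faithful and causally sufficient.
\end{assumption}
\begin{assumption}\label{a:degree}
Every entity has degree at least two in the relational skeleton.
\end{assumption}
\begin{assumption}\label{a:acy}
Some acyclic model $\cM'$ with hop threshold $h$ has an abstract ground graph $D=D_H$ that is an acyclification of $G$.
\end{assumption}

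A\ref{a:acy} spells out what they call a valid relational acyclification with $h'=h$: it comes from an acyclic model, and no edge required by Definition~\ref{def:acy} is lost to the hop bound. A\ref{a:faith} and A\ref{a:degree} serve to identify the independence tests with $\IM(G)$. As in their statement, RCD is then a map $\cP_{RCD}$ from independence models on the nodes of $G$ to DPAGs. The task is to show that $\cP=\cP_{RCD}(\IM(G))$ contains $G$ and is as informative as $\IM(G)$ allows.

One point needs care. The soundness proof of \citet{ahsan23} applies the acyclic soundness of RCD to \emph{all} acyclifications of $G$, whereas A\ref{a:acy} promises only \emph{one} that comes from an acyclic model. An acyclification that orders two copies of a feedback loop in opposite ways comes from no such model, and propagation is not valid for it. Our proof uses only the model $\cM'$ that A\ref{a:acy} provides.

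\section{Block Reordering for Cyclic Relational Causal Models}

In this section, we introduce block reordering, locate the blocks that come from cycles, and then analyze RCD.

\subsection{Block reordering}

\begin{lemma}\label{lem:acy}
If $D$ is an acyclification of a DCG $G$, then $\AN_D(v)\subseteq \AN_G(v)$ for all $v$, and $\IM(D)=\IM(G)$.
\end{lemma}

\begin{proof}
For each edge $u\to v$ of $D$, the graph $G$ has a directed path from $u$ to $v$ whose nodes after $u$ lie in $\SC_G(v)$. This proves the first claim. Substituting these paths into an open walk of $D$ gives an open walk of $G$, since the new nodes are non-colliders that point within their components.

Conversely, take a walk of $G$ that is open given $Z$. We may assume that its colliders lie in $Z$: at any other collider, insert a shortest directed path to $Z$ and return along it. Cut the walk into maximal segments within components of $G$. Call an end of a segment \emph{entered} if the adjoining edge of the walk points into it. An end that is not entered either ends the walk or points to another component, so it is outside $Z$. In $D$, an edge entering a component may be redirected to any node of that component. We can therefore replace each segment as follows.
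\begin{itemize}[nosep]
\item If both ends are entered, the segment contains a collider. Keep only that node.
\item If exactly one end is entered, keep only the other end.
\item If neither is entered, keep the two ends, joined by their edge in $D$ (or a single node if they coincide).
\end{itemize}
The result is a walk of $D$ with the same ends, whose colliders are in $Z$ and whose other nodes are not.
\end{proof}

\begin{definition}[Block]
A \emph{block} of a DAG is a clique $K$ whose nodes all have the same parents outside $K$. To \emph{reorder} $K$ is to redirect the edges inside $K$ along any linear order of $K$.
\end{definition}

\begin{lemma}\label{lem:block}
Reordering a block $K$ of a DAG $D$ gives an equivalent DAG with the same adjacencies and v-structures.
\end{lemma}

\begin{proof}
Form $D^K$ from $D$ by directing every edge inside $K$ both ways. If a directed walk left $K$ at $k$ and first returned from $w\notin K$, then $w$ would be a parent of $k$ too, closing a cycle in $D$. So all cycles of $D^K$ lie inside $K$. Hence $D$ and the reordered graph are both acyclifications of $D^K$, and Lemma~\ref{lem:acy} makes them equivalent. In neither graph does an edge inside $K$ belong to a v-structure, because every other parent of its head is adjacent to its tail.
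\end{proof}

\begin{lemma}\label{lem:vp}
Finite DAGs $D_1,D_2$ with the same adjacencies and v-structures are equivalent.
\end{lemma}

\begin{proof}
Suppose $D_1\ne D_2$, and fix a topological order of $D_1$. Among the edges $u\to v$ of $D_1$ that $D_2$ reverses, take $v$ as early as possible and then $u$ as late as possible. We claim that $\{u,v\}$ is a block of $D_1$.

If $w\to u$ in $D_1$, then $w\to u\leftarrow v$ in $D_2$. This is not a v-structure of $D_1$, so $w$ is adjacent to $v$, and $w\to v$ in $D_1$. If $w\to v$ in $D_1$ and $w\ne u$, then $w$ is adjacent to $u$, because $w\to v\leftarrow u$ is not a v-structure of $D_2$. Were $u\to w$ in $D_1$, the choice of $v$ and $u$ would give the cycle $u\to w\to v\to u$ in $D_2$. So $w\to u$, proving the claim.

Reverse $u\to v$ by Lemma~\ref{lem:block}, and induct on the number of edges on which the DAGs differ.
\end{proof}

\subsection{Sufficient hop threshold and the blocks formed by cycles}

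Truncating a \sagg{} can cut a cycle. Like \citet{ahsan23}, we assume a sufficient hop threshold. They leave the phrase unquantified, and we use it as follows: $H$ is \emph{sufficient} if $H\ge h$ and the graph $D_\infty$ of $\cM'$ is also an acyclification of $G_\infty$. This asks no more than that $H$ be large.

\begin{proposition}\label{prop:hop}
There is a number $H_0$, depending only on the schema and $h$, such that every $H\ge H_0$ at which A\ref{a:acy} holds is sufficient.
\end{proposition}

\begin{proof}
For fixed $u,v$, the statements ``$u\in \SC(v)$'' and ``$u$ has a child in $\SC(v)$'' are witnessed by finite paths, so they have the same truth values in $G_H$ as in $G_\infty$ for all large $H$. Thus, if $D_\infty$ violates Definition~\ref{def:acy} at a pair $u,v$, so does $D_H$ for all large $H$. There are only finitely many pairs $(\cM,\cM')$, so one bound $H_0\ge h$ serves for all of them.
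\end{proof}

In particular, if $\cM'$ acyclifies the \sagg{}s of $\cM$ at every threshold, then every $H\ge h$ is sufficient. From now on, A\ref{a:acy} holds and $H$ is sufficient.

Partition the nodes of $G$ into \emph{cells} according to their component in $G_\infty$. Every component of $G$ lies in one cell. Every cell is a block of $D$, by Definition~\ref{def:acy} applied to $D_\infty$. Call an edge of $D$ \emph{crossing} if it joins two different cells. The next lemma shows that this depends only on the attributes of its ends.

\begin{lemma}\label{lem:cross}
An edge $u\to v$ of $D$ is crossing iff the class graph of $\cM$ has no directed path from the attribute of $v$ to the attribute of $u$.
\end{lemma}

\begin{proof}
If the edge is not crossing, project a directed path from $v$ to $u$ in $G_\infty$ to the class graph.

Suppose it is crossing. Let $U$ be the union of those components of $G_\infty$ that consist of proper $D_\infty$-descendants of $u$. By Definition~\ref{def:acy}, $U$ contains $v$ and is closed under taking children in $G_\infty$. Since $\cM'$ is acyclic, no node of $U$ has the attribute of $u$. So it suffices to show that class graph paths lift: for each dependency $Q.X\to[I].Y$ of $\cM$, every node with attribute $X$ has a $G_\infty$-child with attribute $Y$.

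Given $P.X$, let $S$ be the longest common suffix of $P$ and $Q$, and write $P=L\cdot S$ and $Q=\bar T\cdot S$. The only triple of $L\cdot T$ not already in $L$ or $T$ is the one centered at the junction, if there is one, and its outer items differ by the maximality of $S$. So $L\cdot T$ is a relational path, and \eqref{eq:extend} gives the child $(L\cdot T).Y$. An intersection node $P.X\cap P'.X$ inherits this child.
\end{proof}

\subsection{Soundness and completeness of RCD}

We first determine where RCD can place an arrow.

\begin{lemma}\label{lem:sound}
$\cP$ has the adjacencies of $D$, every v-structure of $D$ is oriented in $\cP$, and every arrow of $\cP$ is a crossing edge of $D$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:acy}, the tests are answered by separation in $D$. There, $\PA(v)$ separates $v$ from every node that is neither a parent nor a descendant of $v$. Indeed, an open walk from $v$ must start with an edge out of $v$, and its first collider would lie on a directed cycle through $v$, so the walk is directed.

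\emph{Phase I.} Adjacent nodes of $D$ cannot be separated, so the dependencies of $\cM'$ and their reverses survive. Consider any other candidate and its reverse, and let $Q.X\to[I].Y$ be the one of the two in which $X$ precedes $Y$ in a topological order of the class graph of $\cM'$. Then $Q.X$ is neither a parent nor a descendant of $[I].Y$. The parents of $[I].Y$ remain its neighbors throughout, so the pair is deleted. Hence the adjacencies are those of $D$.

\emph{Phase II.} The ends of an unshielded triple are separated by the parents of one of them, so a set $Z$ is found. Since $Z$ blocks the triple itself, it omits the middle node exactly when the triple is a v-structure. So CD fires exactly on the v-structures of $D$.

We show by induction on the run that every arrow is a crossing edge of $D$. Let $D^*$ be $D$ or any DAG obtained from it by reordering one cell. It has the same adjacencies and v-structures as $D$ by Lemma~\ref{lem:block}, and it contains all earlier arrows. An arrow $u\to v$ drawn by CD is therefore in $D^*$. The same holds for KNC, CA and MR3, since $v\to u$ would give $D^*$ either a cycle or a v-structure at $u$ that CD had left unoriented. An edge inside a cell points each way in some $D^*$, so $u\to v$ is a crossing edge of $D$.

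Propagation copies an arrow to an edge with the same pair of attributes. The copy agrees with $D$ because $\cM'$ is acyclic, and it is crossing by Lemma~\ref{lem:cross}.

Finally, suppose RBO draws $u\leftarrow v\to w$. In $D$ this triple is not a collider, and it is not a directed path because $u$ and $w$ have the same attribute. So both arrows are in $D$. Cells are cliques and $u,w$ are nonadjacent, so at least one of the two edges is crossing. By Lemma~\ref{lem:cross}, both are.
\end{proof}

Next we show that RCD misses no arrow. The proof uses only that $\cP$ is a partial orientation of $D$ which includes the v-structures and to which KNC, CA and MR3 no longer apply.

\begin{lemma}\label{lem:complete}
Every edge of $D$ that is unoriented in $\cP$ is reversed in some DAG equivalent to $D$.
\end{lemma}

\begin{proof}
Fix a topological order $<$ of $D$; parent sets $\PA$ refer to $D$. Say that a node $y$ \emph{begins with} a set $F$ if $F$ is an initial segment of $\PA(y)$ under $<$. Call $F$ \emph{forcing} if, for every $y$ that begins with $F$, all edges from $F$ to $y$ are oriented in $\cP$. We show by induction on $v$ that $\PA(v)\cup\{v\}$ splits into disjoint sets $F$ and $K\ni v$ such that
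\begin{enumerate}[(a),nosep]
\item $F$ is forcing, and every node of $K$ begins with $F$;
\item starting from $D$, some sequence of reorderings of blocks of nodes $\le v$ makes $K$ a block with outside parents $F$.
\end{enumerate}
This suffices. If $u\to v$ is unoriented, then $u\in K$ by (a). By (b) and Lemma~\ref{lem:block}, we can make $K$ a block and reorder it with $v$ first.

If $v$ has no parents, take $F=\emptyset$ and $K=\{v\}$. Otherwise let $p$ be the last parent of $v$, and let $(F,K)$ be the split for $p$.

\emph{Case 1: $F\subseteq \PA(v)\subseteq F\cup K$.} Put $K_0=\PA(v)\setminus F$. Perform the reorderings for $p$, and then reorder $K$ so that $K_0$ comes first. No edge at $v$ has changed, so $K_0\cup\{v\}$ is now a block with outside parents $F$. By (a), all of $F$ precedes all of $K$ under $<$, so $v$ begins with $F$. Thus $(F,\,K_0\cup\{v\})$ is a split for $v$.

\emph{Case 2: otherwise.} Take the split $(\PA(v),\{v\})$. We need only show that $\PA(v)$ is forcing. Let $y$ begin with $\PA(v)$, so that $y>p$ and the neighbors of $y$ among the nodes $\le p$ are exactly $\PA(v)$. We first show that $x\to y$ is oriented for every $x\in K\cap \PA(v)$, which includes $x=p$. One of the following holds.
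\begin{itemize}[nosep]
\item There is $w\in F\setminus \PA(v)$. Then $w\to x$ is oriented by (a), and $w$ is not adjacent to $y$. By KNC, $x\to y$ is oriented.
\item There is $w\in \PA(v)\setminus(F\cup K)$. Then $w<p$ and $w\notin \PA(p)$, so $p\to y\leftarrow w$ is a v-structure and is oriented. Suppose $x\ne p$ and $x\to y$ is unoriented. Then $x\to y\leftarrow w$ is not a v-structure, so $x$ is adjacent to $w$. Also $x\in \PA(p)$. CA rules out the arrows $x\to p$ and $x\to w$, and KNC then rules out the arrow $w\to x$. So $x\und p$ and $x\und w$ are unoriented and MR3 applies, a contradiction.
\end{itemize}
Now let $x\in \PA(v)\setminus K$. If $x\in F$, both edges of $x\to p\to y$ are oriented, so $x\to y$ is oriented by CA. If $x\notin F$, then $x\to y\leftarrow p$ is a v-structure and is oriented.
\end{proof}

\begin{theorem}[\citealp{ahsan23}]\label{thm:main}
Under A\ref{a:faith}--A\ref{a:acy} and with a sufficient hop threshold, RCD has the following properties. Here $G$ is any \sagg{}, $\cP=\cP_{RCD}(\IM(G))$, and $i,j$ are the ends of any edge of $\cP$.
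\begin{enumerate}[(i),nosep]
\item Soundness: $\cP$ contains $G$.
\item Arrowhead completeness: if $i\notin \AN_{\tilde G}(j)$ for every DCG $\tilde G$ equivalent to $G$, then the edge has an arrowhead at $i$.
\item Tail completeness: if $i\in \AN_{\tilde G}(j)$ for every DCG $\tilde G$ equivalent to $G$, then the edge is $i\to j$.
\item Markov completeness: two such \sagg{}s $G$ and $G'$, with the same schema and thresholds, are equivalent iff $\cP_{RCD}(\IM(G))=\cP_{RCD}(\IM(G'))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:acy}, $D$ is equivalent to $G$.

(i) By Lemma~\ref{lem:sound}, the adjacent pairs of $\cP$ are those of $D$. These are exactly the inseparable pairs, since a nonadjacent pair is separated by the parents of one of its nodes. An arrow $u\to v$ is an edge of $D$, so $u\in \AN_G(v)$ by Lemma~\ref{lem:acy}. It is crossing, so $u$ and $v$ lie in different components of $G$, and $v\notin \AN_G(u)$.

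(ii), (iii) If the edge were unoriented, Lemma~\ref{lem:complete} would give two DAGs equivalent to $G$, one with $i\to j$ and one with $j\to i$. This contradicts either hypothesis. So the edge is oriented, and it points as in $D$. Taking $\tilde G=D$ shows that it is $j\to i$ in (ii) and $i\to j$ in (iii).

(iv) Equal inputs give equal outputs. Conversely, by Lemma~\ref{lem:sound} the adjacencies and v-structures of $D$ are exactly those of $\cP$. If the outputs agree, the two acyclifications are therefore equivalent by Lemma~\ref{lem:vp}, and so are $G$ and $G'$.
\end{proof}

Parts (ii) and (iii) concern the marks on an existing edge. The original statement leaves the adjacency of $i$ and $j$ implicit, and a graph with two isolated nodes shows that it is needed. Since walks and blocks stay within one perspective, (i)--(iii) and the ``if'' direction of (iv) also hold for each perspective separately.

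\section{Conclusion}

We have proved from the definitions that RCD is sound and complete for cyclic relational models that admit a relational acyclification. The proof uses one operation, block reordering, both to keep arrows out of cycles and to reverse unoriented edges. The relational rules are handled by a single fact: whether an edge of the acyclification lies inside a cell depends only on the attributes of its ends. For completeness, the proof shows that KNC, CA and MR3 already suffice once the v-structures are oriented.

\end{document}
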